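# Continual hashing: frozen codes, a subexponential algorithm, and a matching obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary codes of $O(\log n)$ bits preserve all normalized Hamming distances among $n$ points up to a small constant error, provided the points do not depend on the codes. We study the continual version of this task: each code is published on arrival and never changed, and later points may depend on it. The encoder may be non-linear, stateful and computationally unbounded.

We show that the optimal code length is $2^{\widetilde\Theta(\sqrt n)}$. In particular, $\widetilde O(\log^2N)$ points prevent every encoder from compressing $N$-bit inputs by even a factor of two. If the points arrive in a constant number $R\ge2$ of batches, the optimal length is $\widetilde\Theta(n^{R-1})$. The obstruction extends to online dimension reduction in $\ell_p$ for every finite $p\neq2$.

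## 1 Introduction

Hashing data to short binary codes is a basic tool of similarity search and representation learning [18, 26]. Its simplest guarantee is that a random sample of $O(\alpha^{-2}\log n)$ coordinates preserves all normalized Hamming distances among $n$ points up to $\pm\alpha$. This assumes that the data are independent of the hash function. The assumption fails when a system's outputs influence its later inputs, and adaptive attacks are known against the standard sketches and hash families [9, 17, 19].

These attacks leave a natural defense open. The encoder could remember all the data, watch an attack develop, and keep changing its hash function. Only the codes already issued would have to stay fixed, since re-encoding a database is expensive [24]. How many bits does the best such encoder need? To our knowledge, nothing was known beyond the offline lower bound $\Omega(\log n)$ and the upper bound $2^{O(n)}$ obtained by tracking every pattern of bits. The question is an instance of the trade-off between dimension and distortion for online embeddings, studied by Newman and Rabinovich [21].

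**A continual learning view of hashing.** Peng and Risteski [22] study a learner whose features may change while its past classifiers are frozen. With linear features, a new task can be fitted in directions orthogonal to the old ones. With non-linear features they find an obstruction: the first task has inequivalent solutions, the learner must commit to one, and a coin flip then selects a second task that exposes the commitment.

We apply this idea to each bit position of a code. A sequence of commitments and coin flips forces almost every position to behave like a single coordinate of the input. A short code then misses most coordinates, and the adversary can exhibit the difference.

We settle the question with two results.

1. A deterministic encoder, $\mathsf{PRHash}$, needs only $2^{O(\sqrt n\log n)}$ bits for constant error. It issues codes by prediction and repairs a hidden copy of them in hindsight.
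2. Every encoder needs $2^{\widetilde\Omega(\sqrt n)}$ bits for small constant error, even against an adversary who looks at the codes only once.

## 2 Our results

### 2.1 Setup

For binary strings of equal length, $\operatorname{dist}$ denotes the fraction of positions in which they differ. We call the $\ell$ positions of a code *slots*.

**Definition 2.1 (Continual hashing).** An encoder knows $n$, $N$ and $\alpha$. At step $t\in[n]$ it receives $x_t\in\{0,1\}^N$ and irrevocably outputs $y_t\in\{0,1\}^\ell$. The adversary chooses $x_t$ after seeing $y_1,\dots,y_{t-1}$. A run is *$\alpha$-accurate* if
$$|\operatorname{dist}(y_s,y_t)-\operatorname{dist}(x_s,x_t)|\le\alpha\qquad\text{for all }s,t\in[n].$$
Let $\ell(n,\alpha)$ be the least $\ell$ such that, for every $N$, some randomized encoder is $\alpha$-accurate with probability at least $1/2$ against every adversary. Define $\ell_R(n,\alpha)$ in the same way when the points arrive in $R$ batches of size $n/R$, and the encoder sees a whole batch before encoding it.

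**Remark 2.2 (Conventions).** There is no limit on the encoder's time or memory. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in their argument. They also hide constants depending on $\alpha$, $R$ and $p$ when these are fixed.

### 2.2 PRHash: a subexponential encoder

**Theorem 2.3 (Continual hashing by prediction and repair).** Let $n\ge2$ and $0<\alpha\le1$. There are deterministic encoders, $\alpha$-accurate on every input, with the following code lengths.

1. For single arrivals and $\alpha\ge n^{-1/2}$, the length is $\exp\big(O(\alpha^{-1}\sqrt n\log n)\big)$.
2. For $R$ batches, the length is $O\big((5R/\alpha)^{2R}\,n^{R-1}\log n\big)$.

### 2.3 Obstructions for arbitrary encoders

Deleting an $\alpha$ fraction of the coordinates is always $\alpha$-accurate. After very few points, nothing substantially better is possible.

**Theorem 2.4 (Barrier for continual hashing).** There is an absolute constant $C$ with the following properties.

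1. Fix $\alpha\in(0,1)$ and let $N$ be a power of two. An adversary with $\widetilde O(\log^2N)$ points makes every encoder with $\ell<(1-C\alpha)N$ fail with probability at least $0.99$.
2. For fixed $R\ge2$ and fixed $\alpha\le1/(CR)$, we have $\ell_R(n,\alpha)=\widetilde\Omega(n^{R-1})$.

Together the two theorems give
$$\ell(n,\alpha)=2^{\widetilde\Theta(\sqrt n)},\qquad \ell_R(n,\alpha)=\widetilde\Theta(n^{R-1}),$$
for fixed $\alpha\le1/(2C)$ and fixed $\alpha\le1/(CR)$, respectively.

The obstruction also applies to real-valued codes. An *online $(1\pm\epsilon)$-embedding* into $\ell_p^k$ receives points of $\ell_p$ one at a time, fixes their images on arrival, and preserves all distances within a factor $1\pm\epsilon$.

**Theorem 2.5 (Barrier for non-Euclidean norms).** For every $p\in[1,\infty)\setminus\{2\}$ there is $\epsilon_p>0$ such that the following holds. An online $(1\pm\epsilon_p)$-embedding of $n$ points into $\ell_p^k$ that succeeds with probability at least $1/2$ against every adaptive adversary has $k\ge2^{\widetilde\Omega(\sqrt n)}$.

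For $p=2$, Gram–Schmidt gives an online isometry in $n-1$ dimensions, in analogy with the linear case of [22]. Offline, $\binom n2$ dimensions suffice isometrically for every $p$ [2].

## 3 Related work

**Adaptive attacks and defenses.** Hardt and Woodruff [17] attack linear sketches, Cohen et al. [9] attack CountSketch, and Kapralov et al. [19] attack locality-sensitive hashing in Hamming space. These works target a map that is fixed in advance. Known defenses keep the sketch secret [8], or bound the adversary's computation and ask for a weaker guarantee [5, 6]. Our codes are public, and our lower bound covers every encoder.

**Dimension reduction.** Offline $(1\pm\epsilon)$-embeddings of $\ell_1$ require dimension $n^{1-O(1/\log(1/\epsilon))}$ [1]. By [2], no offline argument can give more than a quadratic bound, whereas Theorem 2.5 is superpolynomial. Newman and Rabinovich [21] prove distortion bounds for online embeddings of general metrics. Our inputs already lie in the target norm and come with coordinates, so the entire cost is due to the limit on dimension.

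**Interactive proofs.** Our adversary combines several known tools. Folding a table at random points comes from the sum-check protocol [20]; see [7] for interactive table lookup. Condon et al. [10] made games against a random player checkable with a constant number of queries, and Drucker [12] used interactive coding to shorten checkable debates. We use Schulman's tree codes [23] and Dinur's assignment testers [11]. The use of PCPs to turn pairwise statistics of a table into validity of its rows is due to Ullman and Vadhan [25], who obtained computational hardness for private synthetic data. Our lower bound is unconditional.

**Loss minimization and indistinguishability.** Błasiok et al. [4] observed that, in a nested hierarchy of predictors, the loss minimizer at most levels fools the tests of the next level. Dwork and Tankala [13] develop this phenomenon for simulators. Our prediction step is a log-loss version of it. The additional ingredient is a repair step, which stops errors from accumulating over time.

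## 4 Continual hashing by prediction and repair

This section proves Theorem 2.3.

### 4.1 Algorithm

The *trace* of an input coordinate $a$ is $(x_1(a),\dots,x_n(a))$. Let $\mu$ be the distribution of the trace of a uniformly random coordinate. The law of its first $t$ bits is known at time $t$. Since $\operatorname{dist}(x_s,x_t)$ is the probability that bits $s$ and $t$ of the trace differ, it suffices to make the traces of the slots resemble $\mu$.

$\mathsf{PRHash}$ divides time into blocks and keeps a hidden *shadow trace* for each slot. During a block it extends the shadows with a predictor and publishes the predicted bits. At the end of the block it corrects a few shadows, so that they pass every test needed later. Published bits are never changed.

**Parameters.** Set
$$B=\lceil\alpha\sqrt n\rceil,\quad J=\lceil n/B\rceil,\quad D=\lceil 8B/\alpha^2\rceil,\quad \gamma=1/\lceil24J/\alpha\rceil.$$
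Split $[n]$ into consecutive blocks $T_1,\dots,T_J$ of size at most $B$. Split the slots into $D$ *lanes* of $w$ slots each, with $w$ specified below.

**Notation.** A *test* is a function with values in $[0,1]$, and $\mu(f)$ is its expectation under $\mu$. Within a block, $\omega$ denotes the bits of the earlier blocks and $\pi$ the bits of the current one.

Given a finite family $\mathcal F$ of tests $f(\omega,\pi)$, let $\mathcal A(\mathcal F)$ consist of all averages of $k=n/\gamma^2$ members of $\mathcal F$, with repetitions allowed. Write $f^*(\omega)=\max_\pi f(\omega,\pi)$ and define
$$\mathcal M(\mathcal F)=\{f^*:f\in\mathcal A(\mathcal F)\},$$
$$\mathcal R(\mathcal F)=\big\{\min\{1,(f^*-f)/\kappa\}:f\in\mathcal A(\mathcal F),\ \kappa\in\{\gamma,2\gamma,\dots,1\}\big\}.$$

A *predictor* for time $t$ is a strictly positive conditional law $q(z_t\mid z_{<t})$ of one bit. Its loss is
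$$\operatorname{loss}_t(q)=\mathbb E_{z\sim\mu}[-\ln q(z_t\mid z_{<t})].$$
One predictor for each time in a block defines a conditional law $Q(\pi\mid\omega)$. For a test $r$, put
$$(Qr)(\omega)=\sum_\pi Q(\pi\mid\omega)\,r(\omega,\pi),\qquad Q^r(\pi\mid\omega)\propto Q(\pi\mid\omega)\,e^{-\alpha r(\omega,\pi)}.$$

**The hierarchy.** For each level $i\ge0$ we define families $\mathcal F_{i,j}$ of tests on the first $j$ blocks, and families $\mathcal P_{i,t}$ of predictors for time $t$. They do not depend on the data.

At level $0$, the family $\mathcal F_{0,J}$ consists of the tests $\mathbf 1[z_s\ne z_t]$ and $\mathbf 1[z_s=z_t]$. For $j<J$ we set $\mathcal F_{0,j}=\{0\}$. Each $\mathcal P_{0,t}$ contains only the fair coin.

Level $i+1$ contains level $i$. In addition, for every block $j$:

- we add $\mathcal M(\mathcal F_{i,j})$ to $\mathcal F_{i+1,j-1}$;
- for every $Q\in\prod_{t\in T_j}\mathcal P_{i,t}$ and $r\in\mathcal R(\mathcal F_{i,j})$, we add $1-Qr$ to $\mathcal F_{i+1,j-1}$;
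- for the same $Q,r$ and every $t\in T_j$, we add to $\mathcal P_{i+1,t}$ the conditional law of bit $t$ under $Q^r$ given the earlier bits.

Let $H_0=\max\{2n^2,1/\gamma\}$ and $H_{i+1}=H_i^{k+B+3}$. If all level-$i$ families have size at most $H_i$, then each block has at most $H_i^{k+B+1}$ pairs $(Q,r)$. So all level-$(i+1)$ families have size at most $H_{i+1}$. We take
$$w=\lceil\gamma^{-2}\ln(H_{D+J}+1)\rceil.$$

**Algorithm 1 ($\mathsf{PRHash}$).** Each lane $o\in\{0,\dots,D-1\}$ starts with empty shadows $\omega_1,\dots,\omega_w$. In block $j$ it works at level $i=o+J-j$ and performs three steps.

1. **Seed.** Given seeds $\xi_{c,t}\in[0,1]$ and $Q=(q_t)_{t\in T_j}$, define $\pi_c^Q$ bit by bit. Bit $t$ is $1$ exactly when $\xi_{c,t}\le q_t(1\mid\omega_c,\text{earlier bits of }\pi_c^Q)$. Choose seeds such that, for all level-$i$ pairs $(Q,r)$ of this block,
$$\frac1w\sum_c r(\omega_c,\pi_c^Q)\le\frac1w\sum_c(Qr)(\omega_c)+\gamma.\tag{1}$$
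2. **Predict.** On receiving $x_t$, choose $q_t\in\mathcal P_{i,t}$ with the least loss. Slot $c$ publishes bit $t$ of $\pi_c^Q$. This bit depends only on the predictors chosen so far.
3. **Repair.** At the end of the block, choose strings $\pi'_c$ that differ from $\pi_c^Q$ for as few slots $c$ as possible, subject to
$$\frac1w\sum_c f(\omega_c,\pi'_c)\ge\mu(f)-4j\gamma\qquad\text{for all }f\in\mathcal F_{i,j}.\tag{2}$$
Append $\pi'_c$ to $\omega_c$.

Suitable seeds exist. By Hoeffding's inequality and a union bound, independent uniform seeds violate (1) with probability at most $H_{i+1}e^{-2w\gamma^2}<1$.

### 4.2 Analysis

The analysis has three steps. The two lemmas are proved in Appendix A.

1. We bound the number of repairs by the advantage of the tests in $\mathcal R$.
2. We bound this advantage by the drop in loss between consecutive levels.
3. We induct over the blocks and average over the lanes, where the drops telescope.

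#### 4.2.1 Repair

The next lemma holds for any $\gamma$ whose reciprocal is a positive integer.

**Lemma 4.1 (Repair).** Let $\mathcal F$ be a nonempty finite family of tests on strings $(\omega,\pi)$ of total length at most $n$. Let $\nu$ be the empirical distribution of $(\omega_c,\pi_c)_{c\in[w]}$, where $w\ge\gamma^{-2}\ln(|\mathcal F|+1)$. Suppose that $e,\eta\ge0$ satisfy
$$\nu(g)\ge\mu(g)-e\quad\forall g\in\mathcal M(\mathcal F),\qquad \nu(r)\le\mu(r)+\eta\quad\forall r\in\mathcal R(\mathcal F).$$
Then one can change at most $(\eta+\gamma)w$ of the strings $\pi_c$ so that the new empirical distribution $\nu'$ satisfies $\nu'(f)\ge\mu(f)-e-4\gamma$ for all $f\in\mathcal F$.

The prediction error $\eta$ affects the number of changes, but it is absent from the error passed to the next block.

#### 4.2.2 Prediction

Let $\operatorname{opt}_{i,t}$ be the least loss in $\mathcal P_{i,t}$. It is nonnegative and nonincreasing in $i$, and $\operatorname{opt}_{0,t}=\ln2$. Define
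$$G_{i,j}=\sum_{t\in T_j}(\operatorname{opt}_{i,t}-\operatorname{opt}_{i+1,t}).$$

**Lemma 4.2 (Prediction).** If $Q$ consists of the level-$i$ loss minimizers for block $j$, then
$$\mu(Qr)\le\mu(r)+\alpha/8+G_{i,j}/\alpha\qquad\text{for all }r\in\mathcal R(\mathcal F_{i,j}).$$

#### 4.2.3 Induction

*Proof of Theorem 2.3.* Fix a lane. We show by induction on $j$ that (2) is feasible.

Put $e=4(j-1)\gamma$. Before block $j$, the empirical mean over the shadows of each $g\in\mathcal F_{i+1,j-1}$ is at least $\mu(g)-e$. For $j=1$ this holds because the tests are constants. For $j>1$ it is (2) for the previous block.

This family contains $\mathcal M(\mathcal F_{i,j})$, which gives the first hypothesis of Lemma 4.1. It also contains every $1-Qr$. By (1) and Lemma 4.2, the empirical distribution $\nu$ of $(\omega_c,\pi_c^Q)$ therefore satisfies
$$\nu(r)\le\mu(Qr)+e+\gamma\le\mu(r)+e+\gamma+\alpha/8+G_{i,j}/\alpha.$$
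Lemma 4.1 now shows that (2) is feasible. It also shows that the fraction of slots repaired in this lane is at most $4J\gamma+\alpha/8+G_{i,j}/\alpha$.

In a fixed block, the lanes use $D$ consecutive levels. The average of $G_{i,j}$ over the lanes is thus at most $B\ln2/D\le\alpha^2/8$. So at most a fraction $4J\gamma+\alpha/4$ of all slots is repaired in that block.

Let $y'_t$ consist of bit $t$ of every final shadow. We have shown that $\operatorname{dist}(y_t,y'_t)\le4J\gamma+\alpha/4$. Constraint (2) for $j=J$ includes $\mathcal F_{0,J}$ in every lane, so the strings $y'_t$ preserve all distances within $4J\gamma$. By the triangle inequality, the published codes have error at most $12J\gamma+\alpha/2\le\alpha$.

Since $\alpha\ge n^{-1/2}$, we have $D+J=O(\sqrt n/\alpha)$, and $k$, $B$ and $H_0$ are polynomial in $n$. Also $\ln H_{D+J}=(k+B+3)^{D+J}\ln H_0$. Hence $\ell=Dw=\exp(O(\alpha^{-1}\sqrt n\log n))$, which proves part 1.

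For part 2, no prediction is needed. Take $\gamma=1/\lceil4R/\alpha\rceil$ and use the batches as blocks. Let $\mathcal F_R$ be the family of pair tests, and let $\mathcal F_{j-1}=\mathcal M(\mathcal F_j)$. Then $|\mathcal F_j|\le(2n^2)^{k^{R-j}}$. Use
$$\ell=\lceil\gamma^{-2}k^{R-1}\ln(2n^2+1)\rceil$$
slots. On batch $j$, apply Lemma 4.1 with arbitrary strings $\pi_c$, $e=4(j-1)\gamma$ and $\eta=1$, and publish the repaired strings. The final error is at most $4R\gamma\le\alpha$. ∎

## 5 Lower bound for arbitrary encoders

We prove a statement for *weighted* encoders. Such an encoder fixes a probability distribution on its slots before the first point, and distances between codes are measured with these weights.

**Proposition 5.1.** There is an absolute constant $C_1$ with the following property. Let $h\ge2$ be a power of two, let $m,K\ge0$ be integers, and let $N=h^{m+1}$ and $0<\alpha<1$. There is an adversary that presents
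$$h(K+1)(m+K+1)\cdot\operatorname{polylog}\big(h(m+K+2)/\alpha\big)$$
points in $m+K+2$ batches and reads the codes only after the first batch. Against it, every weighted encoder with
$$\ell<\Big(1-C_1\alpha\,\frac{m+K+1}{K+1}\Big)N$$
is $\alpha$-accurate with probability at most $0.01$.

The first batch makes each input coordinate spell out its own name. The adversary decodes a name from each slot and lets $A$ be the set of unused names. The remaining points make each coordinate in $A$ prove that it belongs to $A$. Accuracy requires about the same fraction of slots to give such a proof, and almost none can.

### 5.1 Tools

The first tool binds a slot to its past. It is due to Schulman [23], and Appendix B includes a proof.

**Lemma 5.2 (Tree code).** For every $M$ there are $g_0,\dots,g_{M-1}\in\mathbb F_2^8$ such that the encoding $E(z)_\tau=\sum_{s\le\tau}z_sg_{\tau-s}$ of binary strings has the following properties.

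1. If $z,z'$ first differ at position $s$, then $E(z),E(z')$ differ in more than half of the positions of $[s,\tau]$, for every $\tau\ge s$.
2. Say that $z\in\{0,1\}^\tau$ *fits* a word $W$ if, for every $s\le\tau$, $E(z)$ and $W$ differ in at most a quarter of the positions of $[s,\tau]$. At most one string of each length fits $W$.
3. If $W$ differs from $E(z)$ in $e$ positions, then $z_{\le\tau}$ fits $W$ for all but at most $4e$ values of $\tau$.

The second tool turns a global condition into pairwise conditions.

**Theorem 5.3 (Short assignment testers; Dinur [11, Section 9], building on [3]; see also [16]).** There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $\epsilon_0>0$ with the following property. For every satisfiable Boolean circuit of size $S$ with input variables $X$, there is a system of two-variable constraints over $\Sigma$, on variables $V\supseteq X$ and of total size $S\operatorname{polylog}S$, such that:

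- every accepted input extends to an assignment that satisfies all constraints;
- if an input is at relative Hamming distance $\delta$ from the set of accepted inputs, then every extension violates at least an $\epsilon_0\delta$ fraction of the constraints.

### 5.2 The adversary

Index the input coordinates by *keys* $a=(a_1,\dots,a_{m+1})\in\{0,\dots,h-1\}^{m+1}$. A key has $d=\log_2N$ bits. Let $\mathbb F$ be the field of size $2^\beta$, where $\beta$ is the least positive integer with
$$2^\beta\ge100\,\beta h^2(K+1)^3(m+K+1)/\alpha.$$
Put $b=(K+1)h\beta$ and $L=b(m+K+1)$. Note that $L\ge d$.

**Tables.** Given a set $A$ of keys and coins $\rho_1,\dots,\rho_{m+K}\in\mathbb F$, define tables for $0\le k\le K$ as follows. Let $F_{0,k}=\mathbf 1_A$, and for $1\le i\le m$ let
$$F_{i,k}(a_{i+1},\dots,a_{m+1})=\sum_{k'=0}^{k}\sum_{u=0}^{h-1}\rho_{i+k}^{\,k'h+u}\,F_{i-1,k'}(u,a_{i+1},\dots,a_{m+1}).$$
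The index $k$ provides redundancy, so that the proof survives up to $K$ rounds in which a slot makes no commitment.

For $1\le i\le m+1$, the *true lines* of a key $a$ are the vectors $\Lambda^a_{i,k}\in\mathbb F^h$ given by
$$\Lambda^a_{i,k}(u)=F_{i-1,k}(u,a_{i+1},\dots,a_{m+1}).$$
For $i\le m$, define the polynomial
$$P^a_{i,k}(Z)=\sum_{k'\le k}\sum_u\Lambda^a_{i,k'}(u)\,Z^{k'h+u}.$$
Both objects depend only on coins with index less than $i+k$. Every key satisfies
$$\Lambda^a_{i+1,k}(a_{i+1})=P^a_{i,k}(\rho_{i+k}).\tag{3}$$

**Transcripts.** A transcript $z$ starts with an *opening*, which is a key $a$ followed by $L$ zeros. It continues with rounds $t=1,\dots,m+K$. Round $t$ lists claimed lines $\Lambda^z_{i,k}$ for all $i+k=t$ with $1\le i\le m$ and $0\le k\le K$. This list is filled with zeros to $b$ bits and followed by $b$ further zeros, called the *pause*. The total length is
$$M=d+L+2b(m+K)\le4L.$$

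Define $P^z_{i,k}$ from the claimed lines by the formula for $P^a_{i,k}$, and set $\Lambda^z_{m+1,k}=F_{m,k}$. The transcript is *valid* if it has this format and, for all $1\le i\le m$ and $0\le k\le K$,
$$\Lambda^z_{1,0}(a_1)=1,\qquad\Lambda^z_{i+1,k}(a_{i+1})=P^z_{i,k}(\rho_{i+k}).\tag{4}$$
Let $z^a$ be the transcript with key $a$ and its true lines. By (3), it is valid whenever $a\in A$.

**Lemma 5.4.** For fixed $A$ and coins, the set $\{E(z):z\text{ valid}\}$ is recognized by a circuit of size $M\operatorname{poly}(\beta,\log M)$.

The proof is in Appendix B.

**The points.** The adversary presents the words $E(z^a)$ in parallel. Coordinate $a$ of the $u$-th such point is bit $u$ of $E(z^a)$. Reading slot $c$ across the codes of these $8M$ points gives a word $W^c$.

1. The first batch consists of the zero point and the encoded openings. We XOR every code with the code of the zero point, which preserves distances. For each slot $c$, let $\hat a(c)$ be a key whose encoded opening is nearest to the first $d+L$ symbols of $W^c$. Let $A$ be the set of keys that are not of the form $\hat a(c)$. Then $|A|\ge N-\ell>0$.
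2. For $t=1,\dots,m+K$, the next batch presents round $t$. The coin $\rho_t$ is drawn uniformly after this batch is encoded.
3. Apply Theorem 5.3 to the circuit of Lemma 5.4. For each $a\in A$, fix a satisfying assignment that extends $E(z^a)$. The last batch contains the point $\varphi=\mathbf 1_A$ and a point $\chi_{v,\sigma}$ for each $v\in V$ and $\sigma\in\Sigma$. Here $\chi_{v,\sigma}(a)=1$ exactly when $a\in A$ and the assignment of $a$ gives $v$ the value $\sigma$.

The number of points is as stated in Proposition 5.1.

### 5.3 Analysis

Let $\operatorname{err}(c)$ be the least number of symbols in which $W^c$ differs from the encoding of a valid transcript. Call $c$ *flagged* if the code of $\varphi$ has a $1$ in slot $c$. Expectations over $c$ use the encoder's weights.

**Lemma 5.5 (Accuracy forces proofs).** There is an absolute constant $C_0$ such that every $\alpha$-accurate run satisfies
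$$\mathbb E_c\big[\mathbf 1[c\text{ flagged}]\cdot\operatorname{err}(c)\big]\le C_0\alpha M.$$

*Proof.* The frequency of each of the four bit patterns of two points is an affine function of their mutual distance and their distances to zero, with coefficients $\pm\frac12$. Hence the codes preserve the frequency of every conjunction of at most two literals within $2\alpha$.

Give each slot an assignment to $V$. On $X$ it is $W^c$. For $v\notin X$ it is the first $\sigma$ whose indicator $\chi_{v,\sigma}$ is on in that slot, and it is arbitrary if none is on. Call $v$ *faulty* at a flagged slot if either of the following holds:

- no indicator of $v$ is on;
- $v\in X$, and some indicator of $v$ that is on disagrees with $W^c$.

The indicator of the first kind of fault is bounded pointwise by
$$\varphi-\sum_\sigma\varphi\chi_{v,\sigma}+\sum_{\sigma<\sigma'}\chi_{v,\sigma}\chi_{v,\sigma'}.$$
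This expression vanishes on the input and has at most $|\Sigma|^2$ terms. The second kind is covered by at most $|\Sigma|^2$ conjunctions that vanish on the input. So $v$ is faulty on weight at most $4|\Sigma|^2\alpha$.

Suppose a flagged slot violates a constraint and neither of its variables is faulty. Then a forbidden pair of indicators is on, which never happens on the input. Each constraint is therefore violated by flagged slots of total weight at most $10|\Sigma|^2\alpha$.

Now average over the constraints and apply Theorem 5.3. The word $W^c$ has $8M$ bits, so $C_0=80|\Sigma|^2/\epsilon_0$ suffices. ∎

Call a slot $c$ *lucky* if there are a round $t$, a position $\tau$ in its pause, and a string $z\in\{0,1\}^\tau$ fitting $W^c$, with the following property. For the key $a$ of $z$ and some pair $(i,k)$ listed in round $t$, the polynomials $P^z_{i,k}$ and $P^a_{i,k}$ are different but agree at $\rho_t$.

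**Lemma 5.6 (Commitment).** Each slot is lucky with probability at most $\alpha/100$. Every slot that is not lucky has $\operatorname{err}(c)\ge b(K+1)/4$.

*Proof.* For each $\tau$, the fitting string is unique and depends only on $W^c_{\le\tau}$. Thus both polynomials are determined before $\rho_t$ is drawn. Their degrees are less than $h(K+1)$. A union bound over $b(m+K)$ positions and at most $K+1$ pairs gives probability at most
$$b(m+K)(K+1)^2h/2^\beta\le\alpha/100.$$

Now suppose that $c$ is not lucky, and that $W^c$ differs from $E(z)$ in fewer than $b(K+1)/4\le L/4$ symbols for some valid $z$. By Lemma 5.2(1), distinct encoded openings differ in more than $L/2$ symbols. So the key of $z$ is $a=\hat a(c)$, which is not in $A$.

By Lemma 5.2(3), fewer than $b(K+1)$ prefixes of $z$ fail to fit $W^c$. Hence there are at least $m$ rounds $t_1<\dots<t_m$ whose pause contains the end of a fitting prefix. Put $k_0=0$ and $k_i=t_i-i$. Then $0\le k_1\le\dots\le k_m\le K$.

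We claim that $\Lambda^z_{i+1,k_i}\ne\Lambda^a_{i+1,k_i}$ for $i=0,\dots,m$. For $i=0$ this follows from (4) and $a\notin A$. Suppose it holds for $i-1$. Then $P^z_{i,k_i}\ne P^a_{i,k_i}$, because $k_{i-1}\le k_i$. Since $c$ is not lucky, these polynomials differ at $\rho_{t_i}$. Equations (3) and (4) then give the claim for $i$.

For $i=m$ the claim is a contradiction, since both lines equal $F_{m,k_m}$. ∎

*Proof of Proposition 5.1.* Condition on the encoder's weights. By Lemma 5.6 and Markov's inequality, with probability at least $0.99$ the lucky slots have weight at most $\alpha$. Suppose that this holds and the run is $\alpha$-accurate.

The flagged slots have weight at least $|A|/N-\alpha$. By Lemmas 5.5 and 5.6, the flagged slots that are not lucky have weight at most $4C_0\alpha M/(b(K+1))$. Since $M\le4b(m+K+1)$, we obtain
$$1-\frac\ell N\le\frac{|A|}N\le2\alpha+16C_0\alpha\,\frac{m+K+1}{K+1}.$$
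With $C_1=16C_0+2$, this contradicts the assumption on $\ell$. ∎

*Proof of Theorem 2.4.* Let $C=2C_1$. For part 1, take $h=2$ and $m=K=\log_2N-1$. Then $(m+K+1)/(K+1)\le2$, and the adversary uses $\widetilde O(\log^2N)$ points. An encoder for single arrivals is in particular an encoder for batches.

For part 2, take $K=0$ and $m=R-2$. We can choose a power of two $h=\widetilde\Omega(n)$ for which every batch has at most $n/R$ points. Fill the batches with copies of the zero point. Proposition 5.1 gives $\ell\ge h^{R-1}/2$. ∎

Theorem 2.5 follows by rounding an $\ell_p$ embedding to a weighted encoder. The details are in Appendix B.

## 6 Conclusion

Freezing public codes raises the cost of preserving Hamming distances from $O(\log n)$ bits to $2^{\widetilde\Theta(\sqrt n)}$. With a constant number of batches, each additional batch costs a factor of about $n$.

Several questions remain. Our bounds match up to logarithmic factors for fixed small $\alpha$, but we have not determined the dependence on $\alpha$. The algorithm uses exhaustive search, and we claim no efficiency for it. For multiplicative error in $\ell_p$ we prove only the lower bound. Finally, our obstruction does not cover large distortion, or codes that only separate near pairs from far pairs.

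## A Missing proofs from Section 4

*Proof of Lemma 4.1.* We may assume $\eta\le1$. A *rule* $S$ gives each slot a distribution over replacement strings. Let $\nu_S$ be the expected empirical distribution after replacement, and let $\operatorname{ch}(S)$ be the expected fraction of strings changed. Both are affine in $S$. We first show that some rule satisfies
$$\operatorname{ch}(S)\le\eta,\qquad\nu_S(f)\ge\mu(f)-e-3\gamma\quad\text{for all }f\in\mathcal F.\tag{5}$$

Suppose not. The rules form a compact convex set. By separation, there are nonnegative numbers $(\theta_f)$ and $\kappa$ such that every rule satisfies
$$\sum_f\theta_f\big(\nu_S(f)-\mu(f)+e+3\gamma\big)+\kappa\big(\eta-\operatorname{ch}(S)\big)<0.$$
The rule that changes nothing shows that $\theta\ne0$. Normalize so that $\sum_f\theta_f=1$.

We now use Maurey's sampling argument [15]. Draw $k$ tests independently from $\theta$. Their average differs from $\sum_f\theta_ff$ by more than $\gamma$ at some string with probability at most $2^{n+1}e^{-2k\gamma^2}<1$. Hence some $f\in\mathcal A(\mathcal F)$ satisfies, for every $S$,
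$$\nu_S(f)+\kappa\big(\eta-\operatorname{ch}(S)\big)<\mu(f)-e-\gamma.\tag{6}$$

Put $\Delta=f^*-f\in[0,1]$. Let $S$ replace $\pi_c$ by a maximizer of $f(\omega_c,\cdot)$ exactly when $\Delta(\omega_c,\pi_c)>\kappa$. Then
$$\nu_S(f)-\kappa\operatorname{ch}(S)=\nu(f^*)-\nu(\min\{\Delta,\kappa\}).$$
Let $\kappa'$ be the least element of $\{\gamma,2\gamma,\dots,1\}$ that is at least $\min\{\kappa,1\}$. The test $r=\min\{1,\Delta/\kappa'\}$ belongs to $\mathcal R(\mathcal F)$. We have $\kappa'\le\kappa+\gamma$ and $\min\{\Delta,\kappa\}\le\kappa'r\le\Delta$. Therefore
$$\nu(\min\{\Delta,\kappa\})\le\kappa'(\mu(r)+\eta)\le\mu(\Delta)+\kappa\eta+\gamma.$$
Also $\nu(f^*)\ge\mu(f^*)-e$. So the left side of (6) is at least
$$\mu(f^*)-\mu(\Delta)-e-\gamma=\mu(f)-e-\gamma.$$
This contradiction proves (5).

Finally, apply a rule satisfying (5) independently to the slots. By Hoeffding's inequality, one of the $|\mathcal F|+1$ inequalities fails by more than $\gamma$ with probability at most $(|\mathcal F|+1)e^{-2w\gamma^2}<1$. Some outcome therefore has the required properties. ∎

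*Proof of Lemma 4.2.* Let $Z(\omega)$ be the normalizing constant of $Q^r$. Hoeffding's lemma gives $\ln Z(\omega)\le-\alpha(Qr)(\omega)+\alpha^2/8$. Hence
$$\mathbb E_\mu\ln\frac{Q^r(\pi\mid\omega)}{Q(\pi\mid\omega)}=-\alpha\mu(r)-\mathbb E_\mu\ln Z\ge\alpha\big(\mu(Qr)-\mu(r)\big)-\frac{\alpha^2}8.$$
By the chain rule, the left side equals $\sum_{t\in T_j}(\operatorname{loss}_t(q_t)-\operatorname{loss}_t(q_t^r))$, where $q_t^r$ is the conditional law of bit $t$ under $Q^r$. We have $\operatorname{loss}_t(q_t)=\operatorname{opt}_{i,t}$ and $q_t^r\in\mathcal P_{i+1,t}$. The sum is therefore at most $G_{i,j}$. Dividing by $\alpha$ proves the lemma. ∎

## B Missing proofs from Section 5

*Proof of Lemma 5.2.* Choose the $g_j$ independently and uniformly. By linearity and shift invariance, part 1 reduces to the following statement: every string of length $\tau\le M$ that starts with $1$ has more than $\tau/2$ nonzero encoded symbols.

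For such a string the symbols are independent and uniform, because symbol $j$ contains the fresh summand $g_{j-1}$. At least half of them vanish with probability at most $2^\tau256^{-\tau/2}=8^{-\tau}$. The union bound is $\sum_{\tau\ge1}2^{\tau-1}8^{-\tau}=1/6<1$, which proves part 1.

Part 2 follows from part 1 and the triangle inequality.

For part 3, take the largest $\tau$ at which the prefix does not fit. Choose an interval $[s,\tau]$ in which more than a quarter of the symbols differ, and repeat on the positions below $s$. The resulting disjoint intervals cover all failing positions, and their total length is at most $4e$. ∎

*Proof of Lemma 5.4.* We use two standard facts [14, Chapters 8 and 10]. Over any field, polynomials of degree less than $u$ can be multiplied with $u\operatorname{polylog}u$ field operations. Such a polynomial can be evaluated at $u$ given points within the same bound.

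The map $E$ consists of eight polynomial multiplications over $\mathbb F_2$ modulo $Z^M$. Lemma 5.2(1) implies $g_0\ne0$, so one of the eight multipliers is invertible modulo $Z^M$. The circuit multiplies by its fixed inverse to obtain a candidate $z$. It then checks that $E(z)$ equals the input and that $z$ has the right format.

The coins and the tables $F_{m,k}$, which have $h(K+1)$ entries in total, are hardwired. Selecting the entries on the left sides of (4) takes $O(h\beta)$ gates per line.

For the right sides, fix $i$. Split each range $\{0,\dots,k\}$ into dyadic intervals according to the binary expansion of $k+1$. An interval of length $u$ is used by at most $u$ values of $k$. It contributes a polynomial of degree less than $uh$, multiplied by a fixed power of the evaluation point. Multipoint evaluation handles all its uses with $uh\operatorname{polylog}(uh)$ field operations.

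Summing over the intervals and over $i$ gives $M\operatorname{polylog}M$ field operations. Each costs $\operatorname{poly}(\beta)$ gates. ∎

*Proof of Theorem 2.5.* We convert an online $(1\pm\epsilon)$-embedding into a weighted encoder with $O_\epsilon(k)$ slots and error $o(1)$. Here $o(1)$ tends to zero with $\epsilon$, at a rate that depends only on $p$. A repeated point is answered with its earlier image. It suffices to consider runs in which the embedding succeeds.

**Case 1: $p=1$.** Represent $x$ by $x/N$. First present the zero and all-ones strings. After a translation and sign changes, their images are $0$ and a vector $e\ge0$ with $\|e\|_1=1\pm\epsilon$.

The image $g$ of any $x$ satisfies $\|g\|_1+\|e-g\|_1\le1+\epsilon$. Let $\bar g$ be $g$ clipped coordinatewise to $[0,e]$. The left side equals $\|e\|_1+2\|g-\bar g\|_1$, so $\|g-\bar g\|_1\le\epsilon$.

Put $u=\lceil1/\epsilon\rceil$. Round $\bar g_j$ down to a multiple of $e_j/u$, and write that multiple in unary on $u$ slots, each of weight $e_j/(u\|e\|_1)$. Weighted Hamming distance equals the $\ell_1$ distance of the rounded vectors divided by $\|e\|_1$. The error is $O(\epsilon)$.

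**Case 2: $p>1$ and $p\ne2$.** Represent $x$ by the unit vector $f_x=N^{-1/p}(1-2x)$, so that $\|f_x-f_{x'}\|_p^p=2^p\operatorname{dist}(x,x')$. First present $0$, $f_0$ and $-f_0$. After a translation, their images are $0,e,e'$.

Both $e$ and $e'$ have norm $1\pm\epsilon$, and $\|e-e'\|_p\ge2(1-\epsilon)$. Uniform convexity of $\ell_p$ gives $\|e+e'\|_p=o(1)$. The image $g$ of any $f_x$ therefore satisfies
$$\|g\|_p=1\pm\epsilon,\qquad\|g-e\|_p^p+\|g+e\|_p^p=2^p\pm o(1).\tag{7}$$

Consider
$$\Psi(s,t)=|s+t|^p+|s-t|^p-2^{p-1}(|s|^p+|t|^p).$$
For $p>2$ we have
$$|s+t|^p+|s-t|^p\le(2s^2+2t^2)^{p/2}\le2^{p-1}(|s|^p+|t|^p),$$
and the second inequality is strict unless $|s|=|t|$. For $p<2$ both inequalities reverse. Thus $\Psi$ has constant sign and vanishes exactly when $|s|=|t|$. By (7), $\sum_j|\Psi(g_j,e_j)|=o(1)$.

By homogeneity and compactness, for every $\eta>0$ there is $C_\eta$ with
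$$\big||s|-|t|\big|^p\le\eta(|s|^p+|t|^p)+C_\eta|\Psi(s,t)|.$$
Sum this over the coordinates, and let first $\epsilon$ and then $\eta$ tend to zero. We obtain $\big\||g|-|e|\big\|_p=o(1)$.

Give slot $j$ the weight $|e_j|^p/\|e\|_p^p$ and the bit $y_j=\mathbf 1[g_je_j<0]$. Then $g$ is within $o(1)$ of the vector $((1-2y_j)e_j)_j$. The $p$-th power of the distance between two such vectors is $2^p\|e\|_p^p$ times their weighted Hamming distance. The error is again $o(1)$.

In both cases, fix $\epsilon_p$ so that the error is at most $1/(4C_1)$. Apply Proposition 5.1 with $h=2$ and $m=K=\log_2N-1$. It shows that $\widetilde O(\log^2N)$ points force $k=\Omega_p(N)$. Taking $N$ as large as $n$ allows gives $k\ge2^{\widetilde\Omega(\sqrt n)}$. ∎
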